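\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{Def}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{eg}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\dual}[1]{\langle #1\rangle}
\newcommand{\ropt}{\rho^{\rm opt}}
\newcommand{\rrow}{\rho^{\rm row}}

\title{\Large\bf The price of row splitting in kernel-augmented Kaczmarz methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ke and Luo make the Kaczmarz method robust for nearly singular systems by splitting off $k$ of the $m$ rows and adding a correction on the orthogonal complement of the others. We determine how much the best such splitting can lose against the best arbitrary correction space of dimension $d$. We assume independent rows, a fixed cyclic order, a relaxation parameter $\omega\in(0,1]$ and an exact correction. Rates are measured by the norm of one iteration, which gives the asymptotic rate of the symmetrized method. For $2d-1\le k\le c_0m$, with an absolute constant $c_0>0$, the worst-case ratio of the two rates has the exact order
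\[
\sqrt{\frac mk}\;\frac{1+\omega m}{\sqrt{1+\omega k/d}} .
\]
For $\omega=1$ this order is $\sqrt d\,m^{3/2}/k$, and it becomes $d\sqrt{m/k}$ on the systems whose optimal rate is at least $1/2$. In particular, for $\omega=1$ and $d\le k\le m/8$ both proportional to $m$, an explicit system is solved in one iteration with the optimal space, while every splitting has rate $O(1/m)$. Under the same assumptions, the results give the worst-case gap between ideal and optimal interpolation in two-grid methods with relaxed Gauss--Seidel smoothing.
\end{abstract}

\section{Introduction}

Let $A\in\R^{m\times n}$ have linearly independent unit rows $a_1^\top,\dots,a_m^\top$, and let $V$ be its row space. One sweep of the Kaczmarz method \cite{Kac} for $Ax=b$ multiplies an error in $V$ by
\[
T=(I-\omega a_ma_m^\top)\cdots(I-\omega a_1a_1^\top).
\]
Small singular values of $A$ slow this iteration down, and so can the cyclic order itself; see \cite{OZ,SY,YD}.

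Following the work of Lee, Wu, Xu and Zikatanov \cite{LWXZ} on symmetric problems, Ke and Luo \cite{KL} add one correction to each sweep. They split the row indices into two sets $F$ and $J$ and correct on the \emph{approximate kernel}
\[
W_J=\{v\in V:\ \dual{a_i,v}=0\ \text{ for all } i\in F\},\qquad \dim W_J=|J| .
\]
For a family $A(\epsilon)$ whose rows in $J$ become dependent on those in $F$ at $\epsilon=0$, they prove that the rate of the under-relaxed method stays away from zero as $\epsilon\to0$. They also give symmetrized and accelerated versions.

The same space occurs in algebraic multigrid. With $M=AA^\top$ we have $W_J=A^\top\{y:(My)_F=0\}$, and the set in braces is the range of the \emph{ideal interpolation} with coarse points $J$ \cite{FV,XZh}. The exact two-grid rate is known \cite{XZ02,FVZ}. So is the best coarse space of a given dimension, called the \emph{optimal interpolation}, which is spanned by generalized eigenvectors \cite{XZ17,BCKFH}. Brannick et al.\ \cite{BCKFH} compare the two and observe that ideal interpolation can be inferior. We know of no earlier determination of the worst-case gap that remains after the splitting has been optimized.

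\subsection{Motivation}

For a proper subspace $W\subset V$ with orthogonal projection $P_W$, define
\begin{equation}\label{eq:rates}
\rho(W)=1-\nm{(I-P_W)T}_{V\to V}^2,\qquad
\ropt_d=\max_{\dim W\le d}\rho(W),\qquad
\rrow_k=\max_{|J|\le k}\rho(W_J).
\end{equation}
This is the measure of convergence used in \cite{KL}. The symmetrized iteration $T^\top(I-P_W)T$ has spectral radius exactly $1-\rho(W)$ on $V$. In \cite{KL} the set $J$ consists of the last rows and the correction is relaxed. We allow any $J$, keep the order of the sweep fixed, and correct exactly. Both changes can only increase the rate.

Consider the family
\begin{equation}\label{eq:simple}
A(\epsilon)=\Big(1-\frac{1-\epsilon^2}{m}\Big)^{-1/2}\Big(I-\frac{1-\epsilon}{m}\mathbf 1\mathbf 1^\top\Big),\qquad 0\le\epsilon\le1 .
\end{equation}
It is nearly singular in the sense of \cite{KL}, and correcting on ${\rm span}\{\mathbf 1\}$ gives a rate of at least $\omega/4$ for all $m\ge2$ and $\epsilon>0$. Yet at $\epsilon=(k/m)^{1/4}$ every splitting with $k$ rows has rate at most $16\omega\sqrt{k/m}$; see Theorem~\ref{thm:small}. This is consistent with \cite{KL}, where the constants may depend on $m$. It raises a question: \emph{how close to the best correction space can a row splitting be guaranteed to come?}

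\subsection{Main contributions}

We answer the question up to absolute constants in the three regimes of Table~\ref{tab:main}.

\begin{table}[h]
\centering
\caption{Exact order of the worst-case ratio $\ropt_d/\rrow_k$ for $0<\omega\le1$ and $2d-1\le k\le c_0m$. Here $L$ is the strictly lower triangular part of $AA^\top$.}
\label{tab:main}
\smallskip
\begin{tabular}{lll}
\toprule
Class of systems & Ratio & Result\\
\midrule
$\omega\nm L\le1$ & $\sqrt{m/k}$ & Theorem~\ref{thm:small}\\
$\omega=1$ and $\ropt_d\ge1/2$ & $d\sqrt{m/k}$ & Theorem~\ref{thm:fast}\\
all systems & $\sqrt{m/k}\,(1+\omega m)/\sqrt{1+\omega k/d}$ & Theorem~\ref{thm:all}\\
\bottomrule
\end{tabular}
\end{table}

\begin{itemize}
\item The first regime contains the relaxation parameter that optimizes the estimate of \cite{KL}. That estimate, like those of compatible relaxation \cite{FV}, passes through $\lambda_{\min}(M_{FF})$. For \eqref{eq:simple} this eigenvalue has order $k/m$ as $\epsilon\to0$. We show that the true worst-case loss is $\sqrt{m/k}$, so a fixed fraction of the rows gives a bounded loss.
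\item For the classical sweep $\omega=1$ this last conclusion fails. We give an explicit family with $\ropt_d=1$ on which, for a suitable $\epsilon$, every splitting has rate $O(d^{-1}\sqrt{k/m})$. No system with $\ropt_d\ge1/2$ is worse in order.
\item Over all systems, the loss for $\omega=1$ has order $\sqrt d\,m^{3/2}/k$. Thus even $c_0m$ well-chosen rows can lose a factor of order $\sqrt m$ against a single vector. The matching upper bound selects runs of consecutive rows in addition to individual rows.
\end{itemize}

Several ideas come from elsewhere. We select individual rows by the sparsification theorem of \cite{BSS,BDM}, and \eqref{eq:simple} is a relative of the standard hard matrix for column subset selection \cite{BDM}. The gain of a square root in Lemma~\ref{lem:angle} resembles the effect of a power step in \cite{HMT}. Strongly correlated rows are the known source of slow cyclic sweeps \cite{SY}. Our selection of runs combines Maurey's sampling bound \cite{Pis} with greedy removal as in \cite{dHM,AB}.

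\subsection{Outline}

Section~\ref{sec:pre} collects rate formulas and two known tools. Section~\ref{sec:obs} reduces the choice of a splitting to a sampling problem and settles the first regime. Sections~\ref{sec:fast} and~\ref{sec:all} treat the other two. Section~\ref{sec:con} lists what remains open, and the appendix proves the selection lemma.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

Throughout, $0<\omega\le1$ and $1\le d\le k<m$. Norms are Euclidean or spectral unless marked otherwise. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $u_J$ is the restriction of $u\in\R^m$ to $J$. Write
\[
M=AA^\top=I+L+L^\top,\qquad B=I+\omega L,\qquad S=B^{-\top}MB^{-1},
\]
with $L$ strictly lower triangular. Let $0<\mu_1\le\dots\le\mu_m$ be the eigenvalues of $S$. Since $B+B^\top=\omega M+(2-\omega)I\succeq I$,
\begin{equation}\label{eq:coercive}
\nm u\le2\nm{Bu}\qquad\text{for all }u\in\R^m .
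\end{equation}
In terms of the partial sums $x_t(u)=\sum_{j\le t}u_ja_j$,
\begin{equation}\label{eq:Bu}
(Bu)_t=u_t+\omega\dual{a_t,x_{t-1}(u)} .
\end{equation}

\subsection{Rate formulas}

The next lemma is a form of the two-grid identities of \cite{FVZ,BCKFH}.

\begin{lem}\label{lem:rate}
We have
\begin{equation}\label{eq:rhoW}
\rho(W)=\omega(2-\omega)\min_{0\ne v\in V,\ v\perp W}\frac{\nm{B^{-\top}Av}^2}{\nm v^2},
\end{equation}
and consequently
\begin{equation}\label{eq:rhoJ}
\ropt_d=\omega(2-\omega)\mu_{d+1},\qquad
\rho(W_J)=\omega(2-\omega)\min_{p=Bu\ne0,\ u_J=0}\frac{\nm{Sp}^2}{\dual{Sp,p}} .
\end{equation}
\end{lem}
\begin{proof}
A sweep started at $v$ subtracts $\sum_tc_ta_t$, where $Bc=\omega Av$. Hence $T=I-\omega A^\top B^{-1}A$, and
\[
I-TT^\top=\omega A^\top B^{-1}(B+B^\top-\omega M)B^{-\top}A=\omega(2-\omega)C^\top C,\qquad C=B^{-\top}A .
\]
As $\nm{(I-P_W)T}=\nm{T^\top(I-P_W)}$ on $V$, this gives \eqref{eq:rhoW}. Since $CC^\top=S$, the Courant--Fischer theorem gives $\ropt_d$. The vectors of $V$ orthogonal to $W_J$ are $v=A^\top u=C^\top p$ with $u_J=0$ and $p=Bu$. They satisfy $Cv=Sp$ and $\nm v^2=\dual{Sp,p}$.
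\end{proof}

\subsection{Two known tools}

The first tool is the dual-set spectral sparsification lemma of \cite{BDM}, applied with the coordinate vectors as the second set; see also \cite{BSS,AB}.

\begin{lem}[\cite{BDM}]\label{lem:bss}
If $U\subset\R^m$ has dimension $d<k$, there is a set $J$ with $|J|\le k$ such that $(1-\sqrt{d/k})\nm u\le(1+\sqrt{m/k})\nm{u_J}$ for all $u\in U$.
\end{lem}

For $d=1$ one may simply take the $k$ largest entries in absolute value. For $d\ge2$, the condition $k\ge2d-1$ implies $d/k\le2/3$. So whenever $k\ge2d-1$ we can achieve
\begin{equation}\label{eq:bss}
\nm u\le11\sqrt{m/k}\,\nm{u_J}\qquad\text{for all }u\in U .
\end{equation}

\begin{lem}[Kashin \cite{Kas}; see {\cite[Lecture 4]{Ball}}]\label{lem:kashin}
There is an absolute constant $c_1>0$ such that, for every $l\ge1$, some orthogonal $O\in\R^{l\times l}$ satisfies $\nm x_1+\nm{Ox}_1\ge c_1\sqrt l\,\nm x$ for all $x\in\R^l$.
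\end{lem}

\section{Row Splitting as a Sampling Problem}\label{sec:obs}

\subsection{Observing the slow space}

\begin{Def}
A set $J$ \emph{observes} a subspace $U\subset\R^m$ with constant $\Gamma$ if $\nm{Bu}\le\Gamma\nm{Bu'}$ whenever $u\in U$, $u'\in\R^m$ and $u'_J=u_J$.
\end{Def}

\begin{lem}\label{lem:angle}
Let $E$ be spanned by orthonormal eigenvectors of $S$ for $\mu_1,\dots,\mu_d$. If $J$ observes $B^{-1}E$ with constant $\Gamma$, then $\ropt_d\le(1+\Gamma)\rho(W_J)$.
\end{lem}
\begin{proof}
Let $p=Bw$ with $w_J=0$, and write $p=p_1+p_2$ with $p_1\in E$ and $p_2\perp E$. The vectors $B^{-1}p_1$ and $-B^{-1}p_2$ agree on $J$, so $\nm{p_1}\le\Gamma\nm{p_2}$. Put $\mu=\mu_{d+1}$ and $\theta=\mu/(1+\Gamma)$. The function $\lambda(\lambda-\theta)$ is at least $-\theta^2/4$ everywhere, and at least $\mu(\mu-\theta)$ for $\lambda\ge\mu$. Therefore
\[
\nm{Sp}^2-\theta\dual{Sp,p}\ge\mu^2\Big(\frac{\Gamma}{1+\Gamma}-\frac{\Gamma^2}{4(1+\Gamma)^2}\Big)\nm{p_2}^2\ge0 .
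\]
Now apply \eqref{eq:rhoJ}.
\end{proof}

\begin{coro}\label{cor:euclid}
If $k\ge2d-1$, then $\ropt_d\le\big(1+22\nm B\sqrt{m/k}\big)\rrow_k$.
\end{coro}
\begin{proof}
Choose $J$ as in \eqref{eq:bss} for $U=B^{-1}E$. If $u\in U$ and $u'_J=u_J$, then \eqref{eq:coercive} gives
\begin{equation}\label{eq:euclid}
\nm u\le11\sqrt{m/k}\,\nm{u'}\le22\sqrt{m/k}\,\nm{Bu'} .
\end{equation}
So Lemma~\ref{lem:angle} applies with $\Gamma=22\nm B\sqrt{m/k}$.
\end{proof}

For the converse bounds we use the following observation. Let $P$ be an orthogonal projection and $R=I-(1-\epsilon)P$ with $0<\epsilon\le1$. If $Pp\neq0$, then
\begin{equation}\label{eq:test}
\frac{\nm{R^2p}^2}{\dual{R^2p,p}}
=\frac{\epsilon^4\nm{Pp}^2+\nm{p-Pp}^2}{\epsilon^2\nm{Pp}^2+\nm{p-Pp}^2}
\le\epsilon^2+\frac{\nm{p-Pp}^2}{\epsilon^2\nm{Pp}^2}.
\end{equation}

\subsection{Under-relaxed sweeps}

Oswald and Zhou \cite{OZ} show that $\nm L\le\frac12\lfloor\log_2(2m)\rfloor\nm M$. The parameter $\omega^*$ in \cite[Lemma 4.1]{KL} is at most $2/(\lfloor\log_2(2m)\rfloor\nm M)$, so it satisfies $\omega^*\nm L\le1$.

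\begin{thm}\label{thm:small}
\begin{itemize}
\item[(i)] If $\omega\nm L\le1$ and $k\ge2d-1$, then $\ropt_d\le45\sqrt{m/k}\,\rrow_k$.
\item[(ii)] The matrix \eqref{eq:simple} satisfies $\nm L\le1$ and $\ropt_1\ge\omega/4$ for every $\epsilon\in(0,1]$. Let $\epsilon=(k/m)^{1/4}$ and $|J|\le k$. Then there is a unit initial error whose norm after $\tau$ sweeps is at least
\[
1-8\tau\omega\sqrt{k/m}.
\]
Each sweep may use its own order and any relaxation parameters in $[0,\omega]$. Corrections on $W_J$ with relaxation in $[0,2]$ may be inserted anywhere. In particular, $\rrow_k\le16\omega\sqrt{k/m}$.
\end{itemize}
\end{thm}
\begin{proof}
Part (i) is Corollary~\ref{cor:euclid} with $\nm B\le2$.

In (ii), the off-diagonal entries of $M$ have modulus at most $1/(m-1)$, so $\nm L\le1$ and $\nm B\le2$. Also $\nm{Av}\ge\nm v$ for $v\perp\mathbf 1$. Thus \eqref{eq:rhoW} gives $\rho({\rm span}\{\mathbf 1\})\ge\omega/4$.

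Put $\kappa=k/m=\epsilon^4$. Let $u$ be the indicator vector of $m-k$ indices outside $J$, and let $v=A^\top u/\nm{A^\top u}$. Then $v\perp W_J$, and the equality in \eqref{eq:test} gives
\[
\nm{Av}^2\le2\,\frac{\kappa(1-\kappa)+\kappa}{\sqrt\kappa(1-\kappa)+\kappa}\le4\sqrt\kappa .
\]
Start from the error $v$ and let $e$ be the final error. Suppose the $j$-th row step uses the row $a_{i_j}$ and the parameter $\omega_j$, and let $r_j$ be the inner product of this row with the current error. The step lowers the squared error norm by at least $\omega_jr_j^2$. A correction on $W_J$ does not increase the norm and preserves the inner product with $v$. By the Cauchy--Schwarz inequality,
\[
1-\nm e\le1-\dual{v,e}=\sum_j\omega_jr_j\dual{a_{i_j},v}\le(1-\nm e^2)^{1/2}\big(\tau\omega\nm{Av}^2\big)^{1/2}.
\]
Since $1-\nm e^2\le2(1-\nm e)$, we get $1-\nm e\le8\tau\omega\sqrt\kappa$. The case $\tau=1$ bounds $\rho(W_J)$.
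\end{proof}

\section{Systems with a Fast Correction Space}\label{sec:fast}

In this section $\omega=1$. The matrix $N=I-B^{-1}$ is strictly lower triangular, and $M=B+B^\top-I$ gives
\begin{equation}\label{eq:N}
S=I-N^\top N .
\end{equation}
Hence $\nm N\le1$ and $\ropt_d=1-\sigma_{d+1}(N)^2$, with singular values in decreasing order.

\subsection{A bound on the triangular factor}

The next proof bounds a resolvent through a perturbation determinant, a technique described in \cite{Nev}.

\begin{lem}\label{lem:Bnorm}
If $\omega=1$ and $\ropt_d\ge1/2$, then $\nm B\lesssim d$.
\end{lem}
\begin{proof}
Truncating the singular value decomposition gives $N=N_0+N_1$ with $\nm{N_0}\le2^{-1/2}$, $\nm{N_1}\le1$ and ${\rm rank}\,N_1\le d$. For complex $|z|\le4/3$,
\[
I-zN=(I-zN_0)(I-K(z)),\qquad K(z)=z(I-zN_0)^{-1}N_1,\qquad\nm{K(z)}\le24 .
\]
At most $d$ singular values of $I-K(z)$ exceed $1$, and none exceeds $25$. As $N$ is nilpotent, $f(z)=\det(I-K(z))$ has no zeros in the disc. It follows that
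\[
|f(z)|\le25^d,\qquad\nm{(I-K(z))^{-1}}\le25^d/|f(z)| .
\]
The function $\log(25^d/|f|)$ is nonnegative and harmonic, with value $d\log25$ at the origin. By Harnack's inequality it is at most $19d\log25$ on $|z|=6/5$. On this circle, therefore, $\nm{(I-zN)^{-1}}\le7\cdot25^{19d}$. Cauchy's estimate and $\nm N\le1$ yield
\[
\nm B\le\sum_{j\ge0}\nm{N^j}\le\sum_{j\ge0}\min\{1,\ 7\cdot25^{19d}(5/6)^j\}\lesssim d .\qedhere
\]
\end{proof}

\subsection{An extremal family}

\begin{eg}\label{eg:chain}
Divide $\{1,\dots,m\}$ into consecutive groups $I_0,\dots,I_d$ whose sizes differ by at most one. Let $w_i$ be the normalized indicator vector of $I_i$, and let $P$ project onto ${\rm span}\{w_0,\dots,w_{d-1}\}$. With $\sigma=\sqrt{1-\epsilon^2}$, set
\[
N=\sigma\sum_{i=0}^{d-1}w_{i+1}w_i^\top,\qquad
B=(I-N)^{-1}=I+\sum_{i>j}\sigma^{i-j}w_iw_j^\top,\qquad
A(\epsilon)=B^\top R,
\]
where $R=I-(1-\epsilon)P$. Since $R^2=I-N^\top N$ and $NB=B-I$, we have $A(\epsilon)A(\epsilon)^\top=B+B^\top-I$. So $A(\epsilon)$ has unit rows, $B$ is its triangular factor, and $S=R^2$. The family is continuous on $[0,1]$, invertible for $\epsilon>0$, and has rank $m-d$ at $\epsilon=0$.
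\end{eg}

\begin{thm}\label{thm:fast}
Let $\omega=1$.
\begin{itemize}
\item[(i)] If $\ropt_d\ge1/2$ and $k\ge2d-1$, then $\rrow_k\gtrsim d^{-1}\sqrt{k/m}$.
\item[(ii)] Let $d\le k\le m/8$. In Example~\ref{eg:chain}, $\ropt_d=1$ for every $\epsilon\in(0,1]$, whereas $\rrow_k\lesssim d^{-1}\sqrt{k/m}$ for $\epsilon^2=d^{-1}\sqrt{k/m}$.
\end{itemize}
\end{thm}
\begin{proof}
Part (i) follows from Corollary~\ref{cor:euclid} and Lemma~\ref{lem:Bnorm}.

In (ii), $S=R^2$ has $\mu_{d+1}=1$, so $\ropt_d=1$. Fix $J$ with $|J|\le k$ and put $\kappa_i=|J\cap I_i|/|I_i|$. Since $|I_i|\ge m/(2d+2)$, we have $\sum_i\kappa_i\le2(d+1)k/m$. Hence more than half of the $d+1$ groups satisfy $\kappa_i\le4k/m\le1/2$. Select $2\nu$ of these groups, where $\nu\ge d/6$. Put $c_i=\sigma^i$ on the first $\nu$ selected groups, $c_i=-\sigma^i$ on the last $\nu$, and $c_i=0$ on all other groups.

Let $u$ vanish on $J$ and on the unselected groups. On each selected $I_i\setminus J$ let it be constant, with $\dual{u,w_i}=c_i$. Then $u=u_\perp+\sum_ic_iw_i$, where $u_\perp$ is orthogonal to all $w_i$ and
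\[
\nm{u_\perp}^2=\sum_{i\ \rm selected}c_i^2\frac{\kappa_i}{1-\kappa_i}\le\frac{16\nu k}{m}.
\]
Furthermore,
\[
p=Bu=u_\perp+\sum_{i=0}^d\sigma^is_iw_i,\qquad s_i=\sum_{j\le i}{\rm sign}(c_j).
\]
The integers $s_i$ take each of the values $1,\dots,\nu$, and $s_d=0$. Also $\sigma^{2d}\ge1-d\epsilon^2\ge1/2$. Thus $p-Pp=u_\perp$ and $\nm{Pp}^2\ge\nu^3/6$, so
\[
\frac{\nm{p-Pp}^2}{\nm{Pp}^2}\lesssim\frac{k}{md^2}=\epsilon^4 .
\]
By \eqref{eq:rhoJ} and \eqref{eq:test}, $\rho(W_J)\lesssim\epsilon^2$.
\end{proof}

\begin{rem}
Take $d=m/800$ and $k=m/8$. For the resulting matrix $M$, Gauss--Seidel smoothing with optimal interpolation is a direct solver. With ideal interpolation, any choice of coarse points and a coarse space one hundred times larger, the symmetric two-grid method has convergence factor $1-O(1/m)$.
\end{rem}

\section{The Sharp Loss for General Systems}\label{sec:all}

Let $\Lambda(m,d,k,\omega)$ be the supremum of $\ropt_d/\rrow_k$ over all matrices with $m$ linearly independent unit rows.

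\begin{thm}\label{thm:all}
There is an absolute constant $c_0\in(0,1/8]$ such that, for $0<\omega\le1$ and $2d-1\le k\le c_0m$,
\begin{equation}\label{eq:law}
\Lambda(m,d,k,\omega)\asymp\sqrt{\frac mk}\;\frac{1+\omega m}{\sqrt{1+\omega k/d}} .
\end{equation}
The upper bound holds for $2d-1\le k<m$, and the lower bound for $d\le k\le c_0m$.
\end{thm}

\subsection{The upper bound}

\begin{lem}\label{lem:energy}
For all $u\in\R^m$ and all $t$, we have $\omega\nm{x_t(u)}^2\le\nm{Bu}^2$.
\end{lem}
\begin{proof}
With $p=Bu$, identity \eqref{eq:Bu} gives
\[
\omega\big(\nm{x_j(u)}^2-\nm{x_{j-1}(u)}^2\big)=2u_jp_j-(2-\omega)u_j^2\le p_j^2 .
\]
Sum over $j\le t$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:all}]
The entries of $L$ have modulus at most $1$, so $\nm B\le1+\omega m$. If $\omega k/d\le256$, Corollary~\ref{cor:euclid} suffices. Assume now that $\omega k/d>256$, so that $k>256d$. Let $E$ be as in Lemma~\ref{lem:angle} and put $U=B^{-1}E$.

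Cut the index set into $\ell\asymp md/k$ intervals $I_1,\dots,I_\ell$ of length at most $k/(128d)$. Let
\[
H_i=\{B^{-\top}v:\ v\text{ is supported on }I_i\}.
\]
For $1\le t\le m$ define $y_i^t\in H_i$ by
\[
\dual{y_i^t,Bu}=\omega\Big\langle a_t,\sum_{j\in I_i,\ j<t}u_ja_j\Big\rangle\qquad\text{for all }u\in\R^m .
\]
The inner sum is a difference of two partial sums, and $\dual{\sum_iy_i^t,Bu}=\omega\dual{a_t,x_{t-1}(u)}=\omega(Lu)_t$. Lemma~\ref{lem:energy} therefore gives $\nm{y_i^t}\le2\sqrt\omega$ and $\nm{\sum_iy_i^t}\le\sqrt\omega$.

Apply Lemma~\ref{lem:select} of the appendix. It provides a union $J_1$ of at most $64d$ intervals, and vectors $z^t$ with $B^\top z^t$ supported on $J_1$, such that
\[
\dual{z^t,Bu}=\omega(Lu)_t\quad(u\in U),\qquad
\sum_t\nm{z^t}^2\lesssim\omega m\Big(1+\frac{\ell^2}d\Big)\lesssim\frac{\omega dm^3}{k^2}.
\]
Note that $|J_1|\le k/2$. Choose $J_2$ by \eqref{eq:bss} with $\lfloor k/2\rfloor$ in place of $k$, and put $J=J_1\cup J_2$.

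If $u\in U$ and $u'_J=u_J$, then $\omega(Lu)_t=\dual{z^t,Bu'}$. Bounding $\nm u$ as in \eqref{eq:euclid}, we find
\[
\nm{Bu}\le\nm u+\omega\nm{Lu}\lesssim\sqrt{\frac mk}\Big(1+m\sqrt{\frac{\omega d}k}\Big)\nm{Bu'} .
\]
Because $\omega k/d>1$, we have $m\sqrt{\omega d/k}\ge1$, and the coefficient has the order of the right side of \eqref{eq:law}. Lemma~\ref{lem:angle} gives the claim.
\end{proof}

\subsection{A block that hides samples}

A long run of positive coefficients on correlated rows makes the partial sums, and hence $Bu$, large. We build a block in which neighbouring rows can cancel the effect of the sampled coefficients, even if some of those rows are sampled too. The rows constructed here are dependent, and we perturb them in the next subsection. Formula \eqref{eq:Bu} does not need independence.

Put
\[
q=\min\{\lceil k/d\rceil,\lfloor1/\omega\rfloor\},\qquad r=\big\lceil\lceil k/d\rceil/q\big\rceil .
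\]
Then
\begin{equation}\label{eq:qr}
\omega q\le1,\qquad k/d\le qr\le4k/d,\qquad r\le1+4\omega k/d .
\end{equation}
In $\R^{r+1}$, with orthonormal basis $e_0,\dots,e_r$, define the unit vectors
\[
h_j=\frac{\sqrt3}2e_0+\frac1{2\sqrt r}\Big(\sum_{1\le i<j}e_i-\sum_{j\le i\le r}e_i\Big),\qquad1\le j\le r .
\]
They satisfy $\dual{h_i,h_j}\ge1/2$ and $h_{j+1}-h_j=e_j/\sqrt r$. Let $H$ be the matrix whose rows are $h_1^\top,\dots,h_r^\top$, each repeated $q$ times in succession.

Take $O$ from Lemma~\ref{lem:kashin} with $l=r+1$, and put $n_0=\lceil16/c_1^2\rceil$. Let $G$ consist of $n_0q$ copies of $I$ and $n_0q$ copies of $O$, stacked vertically. Then $\nm G^2=2n_0q$. The strictly lower triangular part of $GG^\top$ has norm at most $2n_0q$, because it has $2n_0q$ block rows and each block is zero or orthogonal.

The matrix $G$ tolerates deletions. For a unit vector $x$ we have $\nm{Gx}_1\ge c_1n_0q\sqrt l\ge4q\sqrt{n_0l}$. Any $2qr$ entries of $Gx$ contribute at most $\sqrt{2ql}\,\nm G=2q\sqrt{n_0l}$ to this sum. The other entries number at most $2n_0ql$, so their Euclidean norm is at least $\sqrt q$. Thus
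\begin{equation}\label{eq:erase}
\text{deleting at most $2qr$ rows of $G$ leaves a matrix $G'$ with }G'^\top G'\succeq qI .
\end{equation}
A \emph{block} consists of the rows of $G$, then those of $H$, then those of $G$ again. Its length $m_b$ is at most $(8n_0+1)qr$.

\begin{lem}\label{lem:block}
Consider one block, a set $J$ of at most $2qr$ of its rows, and $\xi\in\R^{qr}$. There is a coefficient vector $u'=(\alpha,\xi,\beta)$, with $\alpha$ and $\beta$ vanishing on $J$, such that
\[
G^\top\alpha+H^\top\xi+G^\top\beta=0,\qquad\nm{Bu'}\lesssim\sqrt r\,\nm\xi .
\]
\end{lem}
\begin{proof}
Let $\zeta_j$ be the sum of $\xi$ over the $q$ copies of $h_j$, so that $\nm\zeta\le\sqrt q\nm\xi$. Put $X_j=\sum_{i<j}\zeta_ih_i$ and $g_j=\dual{h_j,X_j}$. Then $g_1=0$ and, for $1\le j<r$,
\[
g_{j+1}-g_j=\zeta_j\dual{h_{j+1},h_j}+\frac{\dual{e_j,X_j}}{\sqrt r},\qquad
|\dual{e_j,X_j}|\le\frac{\nm\zeta_1}{2\sqrt r}\le\frac{\nm\zeta}2 .
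\]
So the vector of these differences has norm at most $\frac32\nm\zeta$. Define
\[
y'=-\sqrt r\sum_{1\le j<r}(g_{j+1}-g_j)e_j,\qquad y=y'+y_0e_0,
\]
with $y_0$ chosen so that $\dual{h_1,y}=0$. Then $|y_0|\le\nm{y'}/\sqrt3$. Using $h_{j+1}-h_j=e_j/\sqrt r$, we obtain
\begin{equation}\label{eq:cancel}
\dual{h_j,y+X_j}=0\quad(1\le j\le r),\qquad\nm y\le2\sqrt{qr}\,\nm\xi .
\end{equation}
Also $\nm{H^\top\xi}\le\sqrt{qr}\nm\xi$. By \eqref{eq:erase} there are $\alpha,\beta$ vanishing on $J$ with
\[
G^\top\alpha=y,\qquad G^\top\beta=-y-H^\top\xi,\qquad\nm\alpha,\nm\beta\le3\sqrt r\,\nm\xi .
\]

We estimate the three parts of $Bu'$ from \eqref{eq:Bu}, using $\omega q\le1$. On the first copy of $G$ the norm is at most $(1+2n_0)\nm\alpha$. On the rows of $H$, \eqref{eq:cancel} shows that $\dual{a_t,x_{t-1}(u')}$ is the sum of $\xi$ over the earlier copies of the same row. The norm there is at most $(1+\omega q)\nm\xi$. On the second copy of $G$ it is at most
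\[
(1+2n_0)\nm\beta+\omega\nm G\,\nm{y+H^\top\xi}\lesssim(1+\omega q)\sqrt r\,\nm\xi .\qedhere
\]
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:all}]
Let $c_0=1/(8(8n_0+1))$ and $d\le k\le c_0m$. By \eqref{eq:qr}, $2dm_b\le m$.

\emph{Step 1: a subspace that no set observes well.} Form $2d$ consecutive cells, each consisting of $\nu=\lfloor m/(2dm_b)\rfloor\ge m/(4dm_b)$ blocks. Append copies of $e_0^\top$ to reach $m$ rows. Call this matrix $A_*$ and its triangular factor $B_*$. For $1\le i\le d$, let $u^i$ equal $1$ on the $H$-rows of cell $i$, $-1$ on the $H$-rows of cell $d+i$, and $0$ elsewhere. These vectors span a $d$-dimensional subspace $U\subset\ker A_*^\top$.

Fix $J$ with $|J|\le k$. Call $i$ light if cells $i$ and $d+i$ together contain at most $2k/d\le2qr$ elements of $J$. At least $d/2$ indices are light. Put $u=\sum_{i\ \rm light}u^i$. This vector has at least $d\nu qr/2\ge c_0m$ entries equal to $1$, and they precede all negative entries. Since $\dual{h_i,h_j}\ge1/2$, the entry of $B_*u$ at the $j$-th of them is at least $1+\omega(j-1)/2$. Hence
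\[
\nm{B_*u}\gtrsim\sqrt m\,(1+\omega m).
\]

In every block of every light pair of cells, apply Lemma~\ref{lem:block}, with $\xi$ equal to $u$ on $J$ and zero off $J$. Let $u'$ be the sum of the resulting vectors. Then $u'_J=u_J$ and $A_*^\top u'=0$. The partial sums of $u'$ vanish at the end of every block, so the squared estimates of the lemma add up to $\nm{B_*u'}^2\lesssim rk$. By \eqref{eq:qr}, there is an absolute constant $C$ such that
\begin{equation}\label{eq:s}
\nm{B_*u'}\le s\nm{B_*u},\qquad s=C\sqrt{\frac km}\;\frac{\sqrt{1+\omega k/d}}{1+\omega m}.
\end{equation}

\emph{Step 2: making $U$ the slow space.} We prove that $\Lambda\ge1/(4s)$. The matrix $A=I$ shows that $\Lambda\ge1$, so we may assume $s\le1/2$. Let $P$ project onto $B_*U$, and put $\epsilon^2=2s$ and $R=I-(1-\epsilon)P$. For $\eta>0$ define
\[
\widetilde A=\big[\,A_*,\ \sqrt\eta\,B_*^\top R\,\big],\qquad A=D^{-1}\widetilde A,
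\]
where $D$ is the diagonal matrix of row norms of $\widetilde A$. The matrix $A$ has independent unit rows and does not depend on $J$. It has the same spaces $V$ and $W_J$ as $\widetilde A$.

As $\eta\to0$, we have $D\to I$ and $B\to B_*$, so $B^{-\top}D^{-1}B_*^\top\to I$. Replacing $B^{-\top}A$ by $B_*^{-\top}\widetilde A$ in \eqref{eq:rhoW} therefore changes $\rho(W)$ by a factor $1+o(1)$, uniformly in $W$. Up to this factor, \eqref{eq:rhoJ} holds with $B_*$ in place of $B$, and with
\[
\widetilde S=B_*^{-\top}A_*A_*^\top B_*^{-1}+\eta R^2
\]
in place of $S$. The $(d+1)$-st smallest eigenvalue of $\widetilde S$ is at least $\eta$.

Given $J$, take $u,u'$ from Step 1 and put $p=B_*(u-u')$. Then $(u-u')_J=0$ and $\widetilde Sp=\eta R^2p$. By \eqref{eq:s}, $\nm{p-Pp}\le s\nm{B_*u}$ and $\nm{Pp}\ge\frac12\nm{B_*u}$. Inequality \eqref{eq:test} gives
\[
\frac{\nm{\widetilde Sp}^2}{\dual{\widetilde Sp,p}}\le\eta\Big(\epsilon^2+\frac{4s^2}{\epsilon^2}\Big)=4s\eta .
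\]
Thus $\ropt_d/\rrow_k\ge(1-o(1))/(4s)$. Letting $\eta\to0$ proves the bound.
\end{proof}

\begin{rem}
In this construction both rates are small, and the theorem concerns their ratio. Theorem~\ref{thm:fast} describes the loss when the optimal rate is large. For $\omega=1$ and $d\asymp k\asymp m$, the two answers agree and have order $m$.
\end{rem}

\section{Conclusion}\label{sec:con}

For a fixed cyclic order, $0<\omega\le1$ and $2d-1\le k\le c_0m$, we have found the worst-case loss of the best approximate kernel against the best correction space. A better choice of rows cannot remove this loss. A guarantee within a constant factor of the optimal rate, for all $m$ and with $k=o(m)$, needs correction spaces that do not come from row splittings.

We have not determined the order of the loss for $d\le k<2d-1$, where the selection problem of \cite{GTZ} appears, nor the order of $\Lambda$ for $k>c_0m$ or $\omega>1$. Only the lower bound in Theorem~\ref{thm:small} allows reordering and applies to many unsymmetrized iterations. Whether the larger losses persist in those settings is open.

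\appendix
\section{The Subspace Selection Lemma}

The lemma below attains the bound of Maurey's random sampling, up to a constant, while keeping $d$ linear constraints exact. The subspaces need not be orthogonal.

\begin{lem}\label{lem:select}
Let $H_1,\dots,H_\ell$ and $E$ be subspaces of a Euclidean space, with $\dim E=d\ge1$. Let $y_i^t\in H_i$ for $1\le t\le m$. There are a set $\Sigma$ of at most $64d$ indices and vectors $z^t\in\sum_{i\in\Sigma}H_i$ such that $P_Ez^t=P_E\sum_{i=1}^\ell y_i^t$ for all $t$, and
\[
\sum_t\nm{z^t}^2\le e^3\sum_t\Big(\Big\lVert\sum_iy_i^t\Big\rVert^2+\frac\ell d\sum_i\nm{y_i^t}^2\Big).
\]
\end{lem}
\begin{proof}
We may assume $\ell>64d$. For a set $\Sigma$ of size $s$, put two Hilbert norms on the tuples $v=(v_i)_{i\in\Sigma}$ with $v_i\in H_i$:
\[
|v|^2=\sum_i\nm{v_i}^2,\qquad\nm v_s^2=\Big\lVert\sum_iv_i\Big\rVert^2+\frac sd|v|^2 .
\]
Let $\Phi(\Sigma)$ be the minimum of $\sum_t\nm{v^t}_s^2$ subject to $P_E\sum_{i\in\Sigma}v_i^t=P_E\sum_{i=1}^\ell y_i^t$ for all $t$. Set it to $\infty$ if the constraints cannot be met. We claim that, if $s>64d$ and $\Phi(\Sigma)<\infty$, some $i\in\Sigma$ satisfies
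\begin{equation}\label{eq:remove}
\Phi(\Sigma\setminus\{i\})\le\big(1+12\sqrt d\,s^{-3/2}\big)\Phi(\Sigma).
\end{equation}
Since $\sum_{s>64d}12\sqrt d\,s^{-3/2}\le3$, repeated removal from $\{1,\dots,\ell\}$ then proves the lemma.

Put $\gamma=\sqrt{d/s}\le1/8$ and $Z=\{v:P_E\sum_iv_i=0\}$. Orthogonality below refers to $\nm\cdot_s$. The minimizers $v^t$ are orthogonal to $Z$. Let $\Pi$ be the orthogonal projection onto $Z^\perp$, and let $\{g^j\}$ be an orthonormal basis of $Z^\perp$. This basis has at most $d$ elements. Define $\tau_i\ge0$ by $\tau_i^2=\frac sd\sum_j\nm{g_i^j}^2$, so that $\sum_i\tau_i^2\le d$. Then
\[
\sum_{i:\ \tau_i<1/2}(1-2\tau_i)^2\ge\sum_{i\in\Sigma}(1-4\tau_i)\ge s(1-4\gamma).
\]
Put $\beta_i=\sum_t\nm{v_i^t}^2$ and $\beta=\sum_i\beta_i$. By averaging, there is an index $i$ with $\tau_i<1/2$ and
\[
\frac{\beta_i}{(1-2\tau_i)^2}\le\frac{\beta}{s(1-4\gamma)} .
\]

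For $w\in H_i$, let $\iota w$ be the tuple with $i$-th component $w$ and all others zero. We have $\nm{\iota w}_s^2=(1+s/d)\nm w^2$. Expanding in the basis $\{g^j\}$ gives
\[
\nm{(\Pi\iota w)_i}\le\gamma\tau_i\nm{\iota w}_s\le2\tau_i\nm w .
\]
Hence the equation $w^t-(\Pi\iota w^t)_i=v_i^t$ has a solution with $\nm{w^t}\le\nm{v_i^t}/(1-2\tau_i)$. The tuple $\delta^t=(I-\Pi)\iota w^t$ lies in $Z$ and has $i$-th component $v_i^t$. Moreover,
\[
\sum_t\nm{\delta^t}_s^2\le\frac{1+\gamma^2}{1-4\gamma}\,\frac\beta d\le(1+9\gamma)\frac\beta d,
\qquad
\sum_t|\delta^t|^2\le(1+9\gamma)\frac\beta s\le\frac94\gamma^2\beta .
\]
By the triangle inequality, $\sum_t|v^t-\delta^t|^2\ge(1-3\gamma)\beta$.

The tuples $v^t-\delta^t$ are feasible for $\Sigma\setminus\{i\}$. Since $v^t$ is orthogonal to $\delta^t$,
\[
\Phi(\Sigma\setminus\{i\})\le\sum_t\Big(\nm{v^t}_s^2+\nm{\delta^t}_s^2-\frac1d|v^t-\delta^t|^2\Big)\le\Phi(\Sigma)+12\gamma\frac\beta d .
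\]
Finally $\beta/d\le\Phi(\Sigma)/s$, which gives \eqref{eq:remove}.
\end{proof}

\end{document}
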